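# Weighted Covering Revisited: Hard Capacities on Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted covering problems with hard capacities. A chosen set can serve only a limited amount of demand, and only a limited number of its copies may be chosen. Wolsey's greedy algorithm gives an $O(\log D)$ approximation, where $D$ is the total demand.

For unit weights, Saha and Khuller [ICALP 2012] obtained a constant factor for vertex cover with hard capacities on multigraphs. With weights, Chuzhoy and Naor [FOCS 2002] had shown that the problem is as hard as set cover. To our knowledge, no sublogarithmic factor was known for the weighted problem even on planar graphs.

We prove that this hardness disappears when a minor is excluded. We give a randomized polynomial time $O(h^2\log h)$ approximation for weighted vertex cover with hard capacities on $K_h$-minor-free multigraphs. The same factor holds for weighted set cover with hard capacities when the incidence graph is $K_h$-minor-free. Weights, capacities, multiplicities and splittable demands are arbitrary, and no constraint is violated. Both results follow from an algorithm for choosing a cheapest set of sources in a directed minor-free network. On general networks with $n$ vertices our method gives an $O(\log n)$ approximation, independent of the capacities and demands.

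## 1 Introduction

For the classical covering problems, weights make little difference. Vertex cover has a 2 approximation and set cover a logarithmic one, with or without weights. The factor 2 also survives soft capacities, where a vertex may be bought any number of times [11]. Under hard capacities, however, the weighted and unweighted problems behave very differently. This paper is about the weighted problem.

An instance of *weighted set cover with hard capacities* has a ground set $\mathcal U$ and a family $\mathcal S$ of subsets of $\mathcal U$. Each element $a$ has an integer demand $d(a)$, which we think of as $d(a)$ identical copies of $a$. Each set $S$ has a weight $w(S)\ge 0$, an integer capacity $k(S)$ and an integer multiplicity $m(S)$. We may buy up to $m(S)$ copies of $S$, and each copy serves at most $k(S)$ units of demand of elements of $S$. All demand must be served at minimum total weight. Numbers are given in binary, and $D$ denotes the total demand. The *incidence graph* is the bipartite graph joining each set to its elements. In *vertex cover with hard capacities*, the sets are the vertices of a multigraph, and a class of parallel edges is an element whose demand is the size of the class.

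The unweighted problem is well understood. Chuzhoy and Naor [6] gave a 3 approximation for simple graphs, which Gandhi et al. [9] improved to 2. Saha and Khuller [20] handled multigraphs, and obtained an $O(f)$ approximation when every element lies in at most $f$ sets. After work of Cheung, Goemans and Wong [5], the factor $f$ was reached by Kao [12] and by Wong [24]. On planar graphs, Becker [2] gave an approximation scheme for bounded capacities and demands. Lampis and Vasilakis [18] gave one for vertex cover with arbitrary capacities. Both schemes minimize the number of chosen vertices.

Much less is known with weights. Wolsey's algorithm [23] gives an $O(\log D)$ approximation, and the problem is set-cover hard already for $f=2$ [6]. Constant factors are known if the multiplicities may be exceeded [14], and for domination with soft capacities on planar graphs [13]. *Does the weighted problem, with its capacities respected exactly, admit a constant factor approximation on planar graphs? We show that it does, and that the same holds on every class of graphs that excludes a fixed minor.*

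It is convenient to work with a more general location problem. We are given a network with arc capacities and vertex demands, and must buy sources that can meet all the demands at once. Andreev et al. [1] call this *simultaneous source location*. For minimizing the number of sources in an undirected network, they gave an exact algorithm on trees and a $(k+1)$ approximation for treewidth $k$. Their algorithm for general networks exceeds the capacities by a polylogarithmic factor. We allow directed arcs and arbitrary weights.

Weights are natural in the scheduling application of [20], where a job must run on a machine that stores its data and idle machines are switched off. Different machines cost different amounts to keep running. If each data item is stored at two neighboring sites of a planar network, we obtain weighted vertex cover with hard capacities on a planar multigraph.

Our algorithms round a linear programming (LP) relaxation. We first explain what stops the earlier methods, and then sketch ours.

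### 1.1 Our Approach and Contributions

The unweighted algorithms pay for their last few sets by charging them to sets already chosen. In [20], for example, the final step rounds a multiset multicover instance with $N$ elements at an additive cost of $O(N)$, and each of these elements corresponds to a chosen vertex. With weights, the chosen vertices may be free. In fact the natural LP has an unbounded gap on two vertices. Take $k+1$ parallel edges between a free vertex of capacity $k$ and a vertex of weight 1 and capacity $k+1$; the LP pays $1/(k+1)$.

The usual tools for planar instances do not apply directly either. Free vertices can pass load along arbitrarily long paths, so the problem does not split into layers of bounded depth. Quasi-uniform sampling [22, 4] handles weights, but it needs a bound on the number of covering constraints, and here there is a constraint for every cut.

We use Wolsey's relaxation, with constraints also for sets of vertices that cannot be bought. The analysis has two parts.

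The first part works in every network. Call a vertex *spanned* by a set of sources if making it a source would not increase the flow. We show that a random sample from the LP solution, taken at a constant rate, spans some fixed new vertex with constant probability. Repeating this replaces the exponentially many cut constraints by a sequence of at most $n$ vertices, which we call a *ladder*.

The second part uses the excluded minor. We buy a sample at a larger constant rate and show that the LP value of the remaining problem halves in expectation. To see this, we draw a fresh sample and keep only the sources that help with steps of the ladder that the bought sample missed. If the kept sources were expensive, we could combine many independent samples into a dense minor.

Several ideas come from earlier work. We run the ellipsoid method only until rounding becomes possible, following Carr et al. [3]. The ladder is related to Karger's sampling of matroids [15] and to the chains used in online contention resolution [8]. Lemma 3 is an analogue for minimum cuts of the non-piercing property of geometric regions [19]. Our use of symmetric random samples is in the spirit of Clarkson and Shor [7].

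Throughout, an *$\alpha$ approximation* is a randomized polynomial time algorithm that, with probability at least $1/2$, returns a feasible solution of weight at most $\alpha\cdot\mathsf{OPT}$. Feasibility can be tested, so repetition increases the success probability. For a graph $G$, let $\delta(G)$ be the least $\delta\ge1$ such that every simple minor $H$ of $G$ has at most $\delta|V(H)|$ edges. Planar graphs have $\delta\le3$, and $K_h$-minor-free graphs have $\delta=O(h\sqrt{\log h})$ [17, 21].

We prove the following results.

- Weighted simultaneous source location on a directed network with underlying graph $G$ has an $O(\delta(G)^2)$ approximation (Theorem 2).
- Weighted set cover with hard capacities and incidence graph $H$ has an $O(\delta(H)^2)$ approximation (Theorem 4). In particular, weighted vertex cover with hard capacities has an $O(h^2\log h)$ approximation on $K_h$-minor-free multigraphs. Both results extend to partial covers.
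- On every network with $n$ vertices there is an $O(\log n)$ approximation, whatever the capacities and demands (Theorem 3). Kolliopoulos and Young [16] proved the corresponding statement for covering integer programs with explicitly listed constraints.
- Our relaxation has a bounded gap on a subgraph-closed class of graphs if and only if the class excludes a minor. Also, the weighted vertex cover problem remains set-cover hard on multigraphs in which each vertex has at most three neighbors (Theorem 5).

## 2 Source Location on Minor-Free Networks

A *network* has a set $V$ of $n$ vertices, directed arcs with integer capacities $c(e)\ge0$, and integer demands $d(v)\geq 0$ with sum $D$. Its *underlying graph* $G$ is the simple undirected graph on $V$ that joins the two ends of each arc. A set $C\subseteq V$ of *candidates* has integer weights $w(s)\ge0$.

Add a sink $z$, which is not a vertex of $G$, and an arc $(v,z)$ of capacity $d(v)$ for each $v\in V$. For $N\subseteq V$, let $\mathrm{cut}(N)$ be the total capacity of the arcs leaving $N$, including those into $z$. For any $X\subseteq V$, let

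$$g(X)=\min\{\mathrm{cut}(N): X\subseteq N\subseteq V\}.$$

This is the maximum flow from $X$ to $z$. We call $X$ *feasible* if $g(X)=D$. The goal is to find a feasible subset of $C$ of minimum weight. We assume that $C$ is feasible.

Write $g(v\mid X)=g(X+v)-g(X)$. The *closure* $\mathrm{cl}(X)$ is the union of all sets $N$ that attain the minimum defining $g(X)$. The following facts are standard.

**Observation 1.** *The function $g$ is monotone and submodular, and $\mathrm{cut}(\mathrm{cl}(X))=g(X)$. We have $v\in\mathrm{cl}(X)$ if and only if $g(v\mid X)=0$. The closure is monotone, and $g(Y\cup\mathrm{cl}(X))=g(Y\cup X)$ for all $Y$.*

Suppose the candidates in $B\subseteq C$ have been bought. We use the following relaxation of the remaining problem, with a variable for each $s\in C\setminus B$.

$$\text{minimize}\quad w\cdot x=\sum_{s}w(s)x(s)\qquad(\mathsf{LP}(B))$$

subject to

$$\sum_s x(s)\,g(s\mid X)\ \ge\ D-g(X)\qquad\forall\,X \text{ with } B\subseteq X\subseteq V,\tag{1}$$

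$$x(s)\ge0\qquad\forall\,s\in C\setminus B.\tag{2}$$

We also write $\mathsf{LP}(B)$ for the optimal value. By submodularity, the indicator vector of $O\setminus B$ satisfies (1) for every feasible $O\subseteq C$. Hence $\mathsf{LP}(B)\le\mathsf{OPT}$. Note that $X$ may contain vertices that are not candidates.

Let $B_0$ be the set of candidates of weight zero. We assume that $B_0$ is infeasible, since otherwise we are done. The set $B$ will always contain $B_0$. If $B$ is infeasible, then (1) for $X=B$ forces $\sum_s x(s)\ge1$, and so

$$\mathsf{LP}(B)\ge1.\tag{3}$$

### 2.1 Rounding Algorithm

**Samples.** For a vector $y\ge0$, a *$y$-sample* places at each vertex $s$ an independent Poisson number of *tokens* with mean $y(s)$. A token has the weight of its vertex, and $w(R)$ is the total weight of the tokens in $R$. As an argument of $g$, $\mathrm{cl}$ or $\mathsf{LP}$, a collection of tokens stands for the set of vertices that it occupies.

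The union of an independent $y$-sample and $y'$-sample is a $(y+y')$-sample. For a $y$-sample $R$ and any nonnegative function $F$,

$$\mathsf E\Big[\sum_{r\in R}F(r,R-r)\Big]=\sum_s y(s)\,\mathsf E\big[F(s,R)\big],\tag{4}$$

where $F$ depends on its first argument only through its vertex. This is the Mecke formula. It follows from the identity $i\Pr\{P=i\}=\lambda\Pr\{P=i-1\}$ for a Poisson variable $P$ with mean $\lambda$.

**Building a ladder.** Our first lemma holds in every network.

**Lemma 1.** *Let $X$ be infeasible, let $x\ge 0$ satisfy constraint (1) for $X$, and let $R$ be a $12x$-sample. Then some vertex $v\notin\mathrm{cl}(X)$ satisfies $\Pr\{v\in\mathrm{cl}(X\cup R)\}\ge\frac1{20}$.*

Let $p=\frac1{25}$. For distinct vertices $v_1,\dots,v_\ell$, put $X_j=B\cup\{v_1,\dots,v_j\}$. The sequence is a *ladder* for $(B,x)$ if $X_\ell$ is feasible and a $12x$-sample $R$ satisfies

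$$\Pr\{v_j\in\mathrm{cl}(X_{j-1}\cup R)\}\ge p\qquad\text{for } j=1,\dots,\ell .$$

Applying Lemma 1 repeatedly gives either a ladder or a violated constraint. This is enough to drive the ellipsoid method.

**Lemma 2.** *Let $B\supseteq B_0$ be infeasible and let $\eta>0$. In time polynomial in the input size and $\log\frac1\eta$, we can compute $x\ge0$ with $w\cdot x\le2\,\mathsf{LP}(B)$ such that $(B,x)$ has a ladder with probability at least $1-\eta$.*

**Halving the LP value.** Fix $\delta\ge\delta(G)$, and set

$$t=\lceil6\cdot10^5\,\delta\rceil,\qquad M=2t^2+4t-2 .$$

The next theorem is the core of the analysis. It is proved in Section 2.2.

**Theorem 1.** *Suppose that $(B,x)$ has a ladder, and let $T$ be a $12Mx$-sample. Then*

$$\mathsf E\big[\mathsf{LP}(B\cup T)\big]\le\tfrac14\,w\cdot x .$$

The algorithm buys such a sample and repeats.

**Algorithm 1** Choosing the sources

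```
1: let B = B_0 and K = ⌈log2(8 w(C))⌉
2: for K rounds, stopping early if B is feasible, do
3:     compute x by Lemma 2 with η = 1/(8K)
4:     add each s ∈ C \ B to B independently with probability 1 − exp(−12 M x(s))
5: end for
6: return B
```

**Theorem 2.** *Weighted simultaneous source location on a directed network with underlying graph $G$ has an $O(\delta(G)^2)$ approximation. The guarantee holds relative to $\mathsf{LP}(B_0)$.*

A single ladder already gives a bound for all networks.

**Theorem 3.** *Weighted simultaneous source location on a directed network with $n$ vertices has an $O(\log n)$ approximation.*

### 2.2 Proof of Theorem 1

Fix a ladder $v_1,\dots,v_\ell$ and let $y=12x$, so that $T$ is an $My$-sample. For a collection $A$ of tokens, put

$$N_j(A)=\mathrm{cl}(X_{j-1}\cup A).$$

This set is monotone in both $j$ and $A$. We say that $A$ *reaches step $j$* if $v_j\in N_j(A)$. A $y$-sample reaches each step with probability at least $p$.

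**Step 1. Localizing the closure.** A connected piece of the difference of two closures can be recovered from the sources inside it.

**Lemma 3.** *Let $A,Z\subseteq V$, and let $Q$ be a connected component of $G[\mathrm{cl}(A)\setminus\mathrm{cl}(Z)]$. Then $Q\subseteq\mathrm{cl}(Z\cup(A\cap Q))$. In particular, $Q$ meets $A$.*

**Step 2. Pruning a fresh sample.** Fix $T$, and call step $j$ *open* if $T$ does not reach it. Let $R$ be an independent $y$-sample. If $R$ reaches an open step $j$, let $Q_j(R)$ be the component of $G[N_j(R)\setminus N_j(T)]$ that contains $v_j$. By Lemma 3, this component contains a token of $R$. Let $\theta_j(R)$ be the largest weight of such a token.

For each open step $j$, let $\bar\theta_j$ be a median of $\theta_j(R)$, conditioned on $R$ reaching $j$. This number depends on $T$ but not on $R$. We have

$$\Pr\{R\text{ reaches }j\text{ and }\theta_j(R)\le\bar\theta_j\mid T\}\ge\tfrac p2,\tag{5}$$

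$$\Pr\{R\text{ reaches }j\text{ and }\theta_j(R)\ge\bar\theta_j\mid T\}\ge\tfrac p2.\tag{6}$$

Let $R^*$ consist of the tokens of $R$ that lie in $Q_j(R)$ for some open step $j$ for which the event in (5) occurs.

**Lemma 4.** *For every $T$, we have $\mathsf{LP}(B\cup T)\le\frac2p\,\mathsf E[w(R^*)\mid T]$.*

**Step 3. Linking the kept tokens to heavier ones.** For collections $A$ and $Z$, define the region where $A$ wins against $Z$ by

$$W(A,Z)=\bigcup_{j=1}^{\ell}\big(N_j(A)\setminus N_j(Z)\big).$$

**Observation 2.** *The set $W(A,Z)$ contains no vertex occupied by $Z$. If $A\subseteq Z'$ and $A'\subseteq Z$, then $W(A,Z)$ and $W(A',Z')$ are disjoint.*

The first claim is immediate. For the second, suppose that $u$ lies in both $N_j(A)\setminus N_j(Z)$ and $N_{j'}(A')\setminus N_{j'}(Z')$. By symmetry assume $j\le j'$. Then $u\in N_j(A)\subseteq N_{j'}(Z')$, a contradiction.

Call a candidate $s$ *linked in $(A,Z)$* if $G[W(A+s,Z)]$ contains a path from $s$ to a vertex that holds a token of $A$ of weight at least $w(s)$. The path may be a single vertex. Let $\pi(s)$ be the probability that $s$ is linked in $(A,Z)$, where $A$ is a $2y$-sample and $Z$ is an independent $My$-sample.

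**Lemma 5.** $\mathsf E[w(R^*)]\le\frac2p\sum_s y(s)w(s)\pi(s)$.

**Step 4. Using the excluded minor.** Independent samples produce many links, whose paths are partly disjoint by Observation 2. The next lemma bounds the size of such a family of paths. We call the elements of $I$ *rows* and those of $\{1,\dots,t\}$ *columns*.

**Lemma 6.** *Let $I$ be a finite set with a vertex $u_r\in V$ for each $r\in I$. Let $Y_1,\dots,Y_t\subseteq V$ and $\mathcal E\subseteq I\times\{1,\dots,t\}$. For each $(r,i)\in\mathcal E$, let $P_{r,i}$ be a path in $G$ from $u_r$ to $Y_i$. Suppose that*

*(a) $P_{r,i}$ and $P_{r',i'}$ are vertex-disjoint whenever $r\ne r'$ and $i\ne i'$, and*

*(b) $P_{r,i}$ avoids $Y_{i'}$ whenever $i\ne i'$.*

*Then $|\mathcal E|\le(2\delta+1)|I|+2\delta(t+1)\sum_i|Y_i|$.*

**Lemma 7.** $\sum_s y(s)w(s)\pi(s)\le\frac{5\delta}{t}\,w\cdot y$.

Lemmas 4, 5 and 7 now give

$$\mathsf E\big[\mathsf{LP}(B\cup T)\big]\le\Big(\frac2p\Big)^2\cdot\frac{5\delta}{t}\cdot12\,w\cdot x=\frac{150000\,\delta}{t}\,w\cdot x\le\frac14\,w\cdot x,$$

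which proves Theorem 1.

The constants are very large, and we have made no attempt to reduce them. The worst gap of the relaxation lies between $\Omega(\delta)$ and $O(\delta^2)$, and we leave its order open. Our results do not cover assignment costs. They also do not cover capacitated domination on all planar graphs, because the incidence graph of that problem can have large clique minors. The covering problems are treated in Section 5 of the appendix, and the lower bounds in Section 6.

# APPENDIX

This appendix contains the remaining proofs, the reductions from the covering problems, and the lower bounds.

## 3 Source Location on Minor-Free Networks

### 3.1 Proof of Observation 1

The function $\mathrm{cut}$ is submodular. If $N$ and $N'$ attain $g(X)$ and $g(Y)$, then

$$g(X)+g(Y)\ge\mathrm{cut}(N\cup N')+\mathrm{cut}(N\cap N')\ge g(X\cup Y)+g(X\cap Y).$$

So $g$ is submodular, and it is clearly monotone. Taking $X=Y$ shows that a union of minimizers is a minimizer, so $\mathrm{cut}(\mathrm{cl}(X))=g(X)$. A vertex $v$ lies in some minimizer exactly when $g(X+v)=g(X)$. By submodularity, a marginal that is zero stays zero when the set grows. This gives the last two claims. ∎

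### 3.2 Proof of Lemma 1

*Removing $X$.* By Observation 1 we may replace $X$ by $\mathrm{cl}(X)$, so that $\mathrm{cut}(X)=g(X)$. Take a maximum flow from $X$ to $z$. For $N\subseteq V\setminus X$, the residual capacity leaving $X\cup N$ is $\mathrm{cut}(X\cup N)-g(X)$. In particular, no residual capacity leaves $X$.

Delete $X$, and all arcs leaving $z$, from the residual network. The resulting network has flow function $Y\mapsto g(X\cup Y)-g(X)$, closure $Y\mapsto\mathrm{cl}(X\cup Y)\setminus X$, and total demand $\Delta=D-g(X)>0$. For the rest of this proof, $c$, $g$, $\mathrm{cut}$ and $\mathrm{cl}$ refer to this network, and $x$ is restricted to its vertices. Every closure in it has cut value at most $\Delta$.

Let $y=6x$, and let $T,T'$ be independent $y$-samples. Constraint (1) gives

$$\sum_s y(s)g(s)\ge6\Delta.\tag{7}$$

Suppose for contradiction that $\Pr\{v\in\mathrm{cl}(T\cup T')\}<\frac1{20}$ for every vertex $v$. This also holds for $v=z$, which lies in no closure.

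*Promoters.* Say that $s$ *promotes* $u$ if $\Pr\{u\in\mathrm{cl}(T+s)\}\ge\frac12$. Every $s$ promotes itself, and nothing promotes $z$. For a vertex set $U$, let $\mu(U)$ be the sum of $y(s)$ over all $s$ that promote some vertex of $U$. With probability $1-e^{-\mu(U)}$, the sample $T'$ has a token at such an $s$. Since $T$ is independent of $T'$,

$$\Pr\{\mathrm{cl}(T\cup T')\cap U\ne\emptyset\}\ge\tfrac12\big(1-e^{-\mu(U)}\big).\tag{8}$$

For $U=\{u\}$, our assumption then gives

$$\mu(\{u\})<\ln\tfrac{10}9<\tfrac19.\tag{9}$$

For each $s$, decompose a maximum flow from $s$ to $z$ into a family $\mathcal P_s$ of simple paths with values $\phi(P)$. The *stem* of $P\in\mathcal P_s$ is the longest initial segment of $P$ all of whose vertices are promoted by $s$. The *tip* of $P$ is the next vertex, which may be $z$. Call $P$ *crowded* if its stem $U$ has $\mu(U)\ge\frac14$.

Let $F_1$ be the sum of $y(s)\phi(P)$ over all $s$ and all crowded $P\in\mathcal P_s$. Let $F_2$ be the same sum over the other paths. By (7), $F_1+F_2\ge6\Delta$.

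*Crowded paths.* Let $N=\mathrm{cl}(T\cup T')$ and let $P$ be crowded. By (8), $N$ meets the stem of $P$ with probability at least $\frac12(1-e^{-1/4})>0.11$. It contains the tip with probability less than $0.05$. So with probability at least $0.06$, some arc of $P$ leaves $N$ and has its tail in the stem.

Consider an arc $e$ with tail $u$. The paths that use $e$ and have $u$ in their stem belong to promoters of $u$. For each promoter, their values sum to at most $c(e)$. By (9), the sum of $y(s)\phi(P)$ over these paths is at most $c(e)/9$. Therefore

$$0.06\,F_1\le\tfrac19\,\mathsf E[\mathrm{cut}(N)]\le\tfrac19\Delta,$$

and $F_1<2\Delta$.

*The other paths.* Let $r$ be a token of $T$ at $s$, and let $P\in\mathcal P_s$ be a path that is not crowded. Call $(r,P)$ *clear* if the tip of $P$ is outside $\mathrm{cl}(T)$ and no token of $T-r$ sits at a promoter of a stem vertex of $P$.

If $(r,P)$ is clear, then $P$ starts in $\mathrm{cl}(T)$, so it has an arc that leaves $\mathrm{cl}(T)$ and has its tail in the stem. Charge $\phi(P)$ to such an arc. Two clear pairs charged to the same arc have the same token, because both tokens sit at promoters of its tail. So each arc receives at most its capacity, and the total charge is at most $\mathrm{cut}(\mathrm{cl}(T))\le\Delta$.

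We compute the expected charge by (4). The tip of $P\in\mathcal P_s$ lies outside $\mathrm{cl}(T+s)$ with probability more than $\frac12$. The sample $T$ has a token at a promoter of a stem vertex with probability less than $\frac14$. So the expected charge is at least $F_2/4$, and $F_2\le4\Delta$.

Thus $F_1+F_2<6\Delta$, a contradiction. ∎

### 3.3 Proof of Lemma 2

Given $x\ge0$, run the following test. Start with $X=B$, and repeat two steps while $X$ is infeasible.

1. Check (1) for $X$ by maximum flow computations. If it is violated, return this constraint.
2. Using independent $12x$-samples $R$, estimate $\Pr\{v\in\mathrm{cl}(X\cup R)\}$ for every $v\notin\mathrm{cl}(X)$. Add to $X$ a vertex with the largest estimate.

If $X$ becomes feasible, *accept* $x$. There are at most $n$ iterations. Suppose that all estimates are accurate to within $\frac1{200}$. By Lemma 1, each added vertex then has probability at least $\frac1{20}-\frac1{100}=p$. So an accepted $x$ has a ladder.

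We use the following form of the ellipsoid method [10]. Given a separation routine for a polytope defined by rational inequalities of polynomial encoding length, one can find a point of the polytope, or conclude that it is empty, in polynomial time with polynomially many calls.

For $\Lambda=1,2,4,\dots$, apply this to the polytope defined by (1), (2) and $w\cdot x\le\Lambda$. Check the last two conditions directly, and use the test for (1). Stop as soon as the test accepts a point. Until then, the test acts as a correct separation routine, and it accepts every point of the polytope. So we stop at the latest at the first $\Lambda\ge\mathsf{LP}(B)$. By (3), the accepted point has $w\cdot x\le2\,\mathsf{LP}(B)$.

Since $\mathsf{LP}(B)\le w(C)$, the total number $J$ of estimates has a polynomial bound. By Hoeffding's inequality, $O(\log(J/\eta))$ samples per estimate make all of them accurate with probability at least $1-\eta$. ∎

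The algorithms need only the set of vertices occupied by a sample, which contains each $s$ independently with probability $1-e^{-y(s)}$. Computing these probabilities to polynomially many bits introduces an exponentially small error. The success probabilities below leave room for it.

### 3.4 Proof of Theorem 2

Line 4 of Algorithm 1 adds to $B$ the vertices of a $12Mx$-sample. For the analysis, abort the run if line 3 returns an $x$ for which $(B,x)$ has no ladder. This happens with probability at most $K\eta=\frac18$.

Let $\Phi_i$ be the value of $\mathsf{LP}(B)$ after $i$ rounds. Set $\Phi_i=0$ if by then the run has aborted or $B$ is feasible. Lemma 2 and Theorem 1 give $\mathsf E[\Phi_i]\le\frac12\mathsf E[\Phi_{i-1}]$. Hence

$$\mathsf E[\Phi_K]\le2^{-K}w(C)\le\tfrac18 .$$

By (3), the probability that the run ends without aborting and with $B$ infeasible is at most $\frac18$.

Given $x$, a round buys expected weight at most $12M\,w\cdot x$. So the expected weight bought before any abort is at most

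$$\sum_{i\ge1}24M\,\mathsf E[\Phi_{i-1}]\le48M\cdot\mathsf{LP}(B_0).$$

By Markov's inequality, this weight exceeds $384M\cdot\mathsf{LP}(B_0)$ with probability at most $\frac18$. Thus, with probability at least $\frac58$, the output is feasible and has weight $O(\delta^2)\cdot\mathsf{LP}(B_0)$.

If $\delta(G)$ is not known, run the algorithm for each power of two $\delta\le2n$ and return the cheapest feasible output. ∎

### 3.5 Proof of Theorem 3

Apply Lemma 2 with $B=B_0$ and $\eta=\frac18$. Let $T$ be the union of $\lceil25\ln(8n)\rceil$ independent $12x$-samples, and output $B_0\cup T$.

Suppose that there is a ladder. For each $j$, the event $v_j\in\mathrm{cl}(X_{j-1}\cup T)$ fails with probability at most $\frac1{8n}$. If none of these at most $n$ events fails, then $g(B_0\cup T)=g(X_\ell\cup T)=D$. The expected weight of $T$ is $O(\log n)\cdot\mathsf{LP}(B_0)$, and eight times this bound is exceeded with probability at most $\frac18$. The total failure probability is at most $\frac38$. ∎

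## 4 Omitted Proofs of Theorem 1

### 4.1 Proof of Lemma 3

Let $N=\mathrm{cl}(A)$, $N'=\mathrm{cl}(Z\cup(A\cap Q))$ and $Q'=Q\setminus N'$. We show that $Q'$ is empty.

For a set $U$ disjoint from $Q'$, let $c(U,Q')$ be the total capacity of the arcs between $U$ and $Q'$, in both directions. Then

$$\mathrm{cut}(U\cup Q')-\mathrm{cut}(U)=\mathrm{cut}(Q')-c(U,Q').\tag{10}$$

Since $Q$ is a component of $G[N\setminus\mathrm{cl}(Z)]$, every neighbor of $Q'$ in $N\setminus Q'$ lies in $Q\setminus Q'$ or in $\mathrm{cl}(Z)$. Both sets are contained in $N'$. Hence $c(N',Q')\ge c(N\setminus Q',Q')$, and (10) gives

$$\mathrm{cut}(N'\cup Q')-\mathrm{cut}(N')\le\mathrm{cut}(N)-\mathrm{cut}(N\setminus Q').$$

We have $A\cap Q\subseteq N'$, so $Q'$ avoids $A$ and $N\setminus Q'$ still contains $A$. As $N$ is a minimizer for $A$, the right side is at most zero. So $N'\cup Q'$ is a minimizer for $Z\cup(A\cap Q)$. But $N'$ contains all such minimizers, and so $Q'=\emptyset$.

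If $Q$ avoided $A$, we would get $Q\subseteq\mathrm{cl}(Z)$, which is impossible. ∎

### 4.2 Proof of Lemma 4

All probabilities are conditioned on $T$. We first show that $T\cup R^*$ reaches each step $j$ with probability at least $\frac p2$. This is clear if $j$ is not open. If $j$ is open and the event in (5) occurs, then $R^*$ contains all tokens of $R$ in $Q_j(R)$. Lemma 3, applied to $X_{j-1}\cup R$ and $X_{j-1}\cup T$, gives $v_j\in Q_j(R)\subseteq N_j(T\cup R^*)$.

Now let $X\supseteq B\cup T$. Since $X_0=B\subseteq X$ and $X_\ell$ is feasible,

$$D-g(X\cup R^*)=\sum_{j=1}^\ell g(v_j\mid X\cup R^*\cup X_{j-1}).$$

The $j$th term is zero if $T\cup R^*$ reaches step $j$, and it is always at most $g(v_j\mid X\cup X_{j-1})$. These upper bounds sum to $D-g(X)$. Therefore

$$\mathsf E\big[g(X\cup R^*)-g(X)\big]\ge\tfrac p2\big(D-g(X)\big).$$

For $s\in C\setminus(B\cup T)$, put $x'(s)=\frac2p\Pr\{R^*\text{ has a token at }s\}$. By submodularity, the left side above is at most $\frac p2\sum_s x'(s)\,g(s\mid X)$. So $x'$ satisfies every constraint of $\mathsf{LP}(B\cup T)$. Its cost is at most $\frac2p\mathsf E[w(R^*)]$. ∎

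### 4.3 Proof of Lemma 5

Fix $T$ and $R$, and let $r\in R^*$. Choose an open step $j$ that puts $r$ into $R^*$. Then $r$ lies in $Q_j(R)$, and $w(r)\le\theta_j(R)\le\bar\theta_j$.

Let $R'$ be another independent $y$-sample. By (6), with probability at least $\frac p2$ the set $Q_j(R')$ is defined and contains a token of $R'$ of weight at least $\bar\theta_j$. The sets $Q_j(R)$ and $Q_j(R')$ are connected, both contain $v_j$, and both lie in $W(R\cup R',T)$. So in this case the vertex of $r$ is linked in $((R-r)\cup R',T)$.

Summing over $r$ and taking expectations,

$$\frac p2\,\mathsf E[w(R^*)]\le\mathsf E\Big[\sum_{r\in R}w(r)\cdot\mathbf 1\{r\text{ is linked in }((R-r)\cup R',T)\}\Big].$$

The collection $R\cup R'$ is a $2y$-sample independent of $T$. By (4), the right side equals $\sum_s y(s)w(s)\pi(s)$. ∎

### 4.4 Proof of Lemma 6

Discard the rows that have at most one path, and let $\mathcal E'$ be the set of remaining pairs. Then $|\mathcal E|\le|\mathcal E'|+|I|$. For each remaining row $r$, the vertex $u_r$ lies on paths of two different columns. By (a) it lies on no path of another row, and by (b) it lies in no $Y_i$.

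Also remove from each $Y_i$ the vertices that lie on no remaining path of column $i$. By (b), the sets $Y_i$ are now pairwise disjoint.

Give each remaining row an independent uniform label from $\{0,1,\dots,t\}$. We use the labels to build a minor of $G$.

*Branch sets for the columns.* For $1\le i\le t$, let $K_i$ be the union of $Y_i$ and all paths $P_{r,i}$ whose row $r$ has label $i$. By (a) and (b), the sets $K_i$ are pairwise disjoint. Every component of $G[K_i]$ meets $Y_i$, so there are at most $|Y_i|$ components.

*Branch sets for the rows.* Let $r$ have label 0, and let $(r,i)\in\mathcal E'$. Let $P'_{r,i}$ be the part of $P_{r,i}$ strictly before its first vertex in $K_i$. This part contains $u_r$. Call $(r,i)$ *safe* if $P'_{r,i}$ meets no path of another row with label 0.

For a row $r$ with at least one safe pair, let $J_r$ be the union of the paths $P'_{r,i}$ over its safe pairs. Each $J_r$ is connected, and these sets are pairwise disjoint. They also avoid all the column sets: $P'_{r,i}$ avoids $K_i$ by definition, and it avoids $K_{i'}$ for $i'\ne i$ by (a) and (b).

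Contract each $J_r$ and each component of each $G[K_i]$, and delete all other vertices. A safe pair $(r,i)$ gives an edge between $J_r$ and a component of $G[K_i]$. Different safe pairs give edges between different pairs of branch sets. Hence

$$\#\{\text{safe pairs}\}\le\delta\Big(\#\{\text{rows with label }0\}+\sum_i|Y_i|\Big).\tag{11}$$

*Counting the safe pairs.* Fix $(r,i)\in\mathcal E'$. By (a), another row $r'$ can meet $P_{r,i}$ only through $P_{r',i}$. List the rows that do so in the order in which $P_{r,i}$ first meets them, breaking ties in a fixed way.

With probability at least $\frac12$, either no listed row has a label in $\{0,i\}$, or the first such row has label $i$. In that case $P_{r,i}$ meets no other row with label 0 before it enters $K_i$. Independently, $r$ has label 0 with probability $\frac1{t+1}$. So $(r,i)$ is safe with probability at least $\frac1{2(t+1)}$.

Taking expectations in (11) gives

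$$\frac{|\mathcal E'|}{2(t+1)}\le\delta\Big(\frac{|I|}{t+1}+\sum_i|Y_i|\Big),$$

and the lemma follows. ∎

### 4.5 Proof of Lemma 7

Let $\lambda=2t(t+1)$, so that $M=\lambda+2(t-1)$. Draw independently a $\lambda y$-sample $L$ and $2y$-samples $A_1,\dots,A_t$. For a token $r\in L$ and a column $i$, put

$$Z_{r,i}=(L-r)\cup\bigcup_{i'\ne i}A_{i'} .$$

Call $(r,i)$ *good* if the vertex of $r$ is linked in $(A_i,Z_{r,i})$. Apply (4) to $L$. Since $L\cup\bigcup_{i'\ne i}A_{i'}$ is an $My$-sample independent of $A_i$, we get

$$\mathsf E\Big[\sum_{(r,i)\text{ good}}w(r)\Big]=t\lambda\sum_s y(s)w(s)\pi(s).\tag{12}$$

For each good pair, fix a path $P_{r,i}$ in $W(A_i+r,Z_{r,i})$ that witnesses the link. If $r\ne r'$ and $i\ne i'$, then $A_i+r\subseteq Z_{r',i'}$ and $A_{i'}+r'\subseteq Z_{r,i}$. By Observation 2, the paths $P_{r,i}$ and $P_{r',i'}$ are disjoint. By the same observation, $P_{r,i}$ avoids every vertex occupied by $A_{i'}$ for $i'\ne i$.

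Fix a threshold $\theta>0$. Let $I$ be the set of tokens of $L$ of weight at least $\theta$. Let $Y_i$ be the set of vertices of weight at least $\theta$ that are occupied by $A_i$. Let $\mathcal E$ be the set of good pairs $(r,i)$ with $r\in I$. For each such pair, $P_{r,i}$ ends in $Y_i$. We have just checked (a) and (b), so Lemma 6 applies.

Integrating its inequality over all $\theta>0$ gives

$$\sum_{(r,i)\text{ good}}w(r)\le(2\delta+1)\,w(L)+2\delta(t+1)\sum_{i=1}^t w(A_i).$$

The expectation of the right side is

$$\big((2\delta+1)\lambda+4\delta t(t+1)\big)\,w\cdot y=(4\delta+1)\lambda\,w\cdot y .$$

Comparing with (12) and using $\delta\ge1$ proves the lemma. ∎

## 5 Weighted Set Cover and Vertex Cover with Hard Capacities

We turn a covering instance into a network. Create a vertex with demand $d(a)$ for each element $a$, and a vertex with demand 0 for each set $S$. For each $a\in S$, add an arc from $S$ to $a$ of capacity $D$.

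To handle the multiplicities, let $q=\lfloor\log_2(m(S)+1)\rfloor$. Divide the copies of $S$ into bundles of sizes $1,2,\dots,2^{q-1}$ and $m(S)-2^q+1$, omitting the last if it is empty. The subset sums of these sizes are exactly $0,1,\dots,m(S)$. For a bundle of size $b$, create a candidate of weight $b\,w(S)$ and demand 0, with a single arc of capacity $b\,k(S)$ into $S$. Scale the weights to be integers.

**Theorem 4.** *Weighted set cover with hard capacities, arbitrary multiplicities and splittable demands has an $O(\delta(H)^2)$ approximation, where $H$ is the incidence graph. With unit multiplicities, it also has an $O(\log(|\mathcal U|+|\mathcal S|))$ approximation for every incidence graph.*

*Proof.* By integrality of flows, a set of candidates is feasible exactly when the corresponding copies can serve all demand. A maximum flow gives the assignment. The weights agree, so the two problems are equivalent.

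The underlying graph $G$ is obtained from $H$ by attaching vertices of degree one. In a minor of $G$, a branch set that contains no vertex of $H$ has degree at most one. Removing these branch sets leaves a minor of $H$. Hence $\delta(G)=\delta(H)$, and Theorem 2 gives the first claim.

With unit multiplicities the network has $|\mathcal U|+2|\mathcal S|$ vertices, and Theorem 3 gives the second claim. ∎

**Corollary 1.** *Weighted vertex cover with hard capacities and arbitrary multiplicities has an $O(h^2\log h)$ approximation on $K_h$-minor-free multigraphs. In particular, it has an $O(1)$ approximation on planar multigraphs.*

*Proof.* Let $G_0$ be the underlying simple graph. The incidence graph $H$ is obtained by subdividing each edge of $G_0$ once. In a minor of $H$, a branch set with no vertex of $G_0$ has degree at most two, and removing these branch sets leaves a minor of $G_0$. So $\delta(H)\le\max(\delta(G_0),2)=O(h\sqrt{\log h})$. ∎

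### 5.1 Partial Covering with Hard Capacities

Suppose that only $D'$ units of demand have to be served. We use the dummy set of Saha and Khuller [20]. It contains every element, and has capacity $D-D'$, multiplicity one and weight zero. The resulting covering instance is equivalent to the partial one.

The incidence graph gains one vertex. In any minor, the branch set of this vertex contributes at most one edge for each other vertex, so $\delta$ grows by at most one.

**Corollary 2.** *Theorem 4 and Corollary 1 also hold for the partial covering problems.*

## 6 The Role of the Excluded Minor

**Theorem 5.**

*(a) If $G$ has a $K_h$ minor with $h\geq 4$, then some network on a subgraph of $G$ has $\mathsf{OPT}\ge\frac12(\lfloor\log_2h\rfloor-1)\cdot\mathsf{LP}(B_0)>0$.*

*(b) For every even $k\geq 2$, some network with $\delta(G)\le k$ has $\mathsf{OPT}\ge\frac k4\cdot\mathsf{LP}(B_0)>0$.*

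*(c) Weighted vertex cover with hard capacities is at least as hard to approximate as set cover, even on multigraphs in which every vertex has at most three neighbors.*

*Proof.* All three parts encode an ordinary set cover instance with $D$ elements as a network. Represent each set by a tree directed away from its root, and make the root a candidate of weight 1. Represent each element by a tree directed towards its root, and give the root demand 1. The trees are disjoint. For each incidence $a\in S$, add an arc from the tree of $S$ to the tree of $a$. Every arc has capacity $D$.

In this network, $g(X)$ is the number of element roots reachable from $X$. So the feasible sets of candidates are the set covers, and every fractional set cover satisfies (1).

(a) Let $q=\lfloor\log_2h\rfloor-1$. Index both sets and elements by the nonzero vectors of $\mathbb F_2^q$, with $a\in S$ when $\langle a,S\rangle=1$. Giving each set the value $2^{1-q}$ yields a fractional cover of cost less than 2. An integral cover needs $q$ sets, since fewer than $q$ vectors have a common nonzero orthogonal vector. We need $2(2^q-1)\le h$ trees, and we take spanning trees of the branch sets of the minor.

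(b) Take $k$ sets. For each choice of $k/2$ of them, create an element that lies in exactly these sets. The fractional optimum is at most 2, and the integral optimum is $k/2+1$. Let every tree be a single vertex. Then $G$ has a vertex cover of size $k$, and so does every minor of $G$. Hence $\delta(G)\le k$.

(c) This is the reduction of Chuzhoy and Naor [6] with its vertices stretched into paths. Take any set cover instance with $D\ge2$. Let each tree be a path with a separate vertex for each of its incidences, and let the root of each set be an additional end vertex. Every vertex then has at most three neighbors.

Replace each arc by $D$ parallel edges. Give each candidate weight 1 and capacity $D$. Give every other vertex $v$ weight 0 and capacity $D\cdot\mathrm{indeg}(v)-d(v)$. All multiplicities are one.

Read the number of edges assigned to the tail of an arc as the flow on that arc. The capacity constraint at a vertex $v$ of weight zero then says that its inflow exceeds its outflow by at least $d(v)$. A candidate can have positive outflow only if it is chosen. Since the vertices of weight zero may all be chosen, a set of candidates extends to a capacitated vertex cover exactly when it is a set cover. ∎

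Theorems 2 and 5(a) together show that the relaxation has a bounded gap on a subgraph-closed class of graphs if and only if the class excludes some complete graph as a minor.
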